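# Integral decomposition of polyhedra: the number of generators and the complexity of recognizing them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henk, Köppe and Weismantel showed that the polytopes with a fixed constraint matrix $W\in\mathbb Z^{(n+k)\times n}$ and integral right hand sides are finitely generated under Minkowski addition. We determine how many generators are needed when the $n\times n$ minors of $W$ are bounded by $\Delta$. Apart from $n+1$ translations, the worst case is $\Theta\big(\Delta^{1+\binom{k-1}{2}}\big)$ for fixed $k\ge2$ and $n\ge 3k-4$. As $k\to\infty$ with $3k\le n=O(k)$, it is $(\Delta^2k)^{(1/4+o(1))k^2}$, uniformly in $\Delta$. For totally unimodular matrices the worst case is $k^{(1/4+o(1))k^2}$, and hyperplane sections of boxes attain it. Deciding integral decomposability is $\Sigma_2^p$-complete, already for these sections.

*Key words.* Minkowski decomposition, Hilbert bases, bounded subdeterminants, polynomial hierarchy.

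## 1. Introduction

We study the generating systems that arise in the integral decomposition of polyhedra. Let $W\in\mathbb Z^{m\times n}$ be a matrix whose rows positively span $\mathbb R^n$, let $k=m-n\ge2$, and put
$$P_z=\{y\in\mathbb R^n: Wy\le z\}.$$
Call $z$ *admissible* if $z\in\mathbb Z^m$ and $P_z\neq\emptyset$. A set $H$ of admissible vectors is a *generating system* if for every admissible $z$ there are $\lambda_h\in\mathbb Z_+$ with
$$z=\sum_{h\in H}\lambda_hh\qquad\text{and}\qquad P_z=\sum_{h\in H}\lambda_hP_h .$$

Henk, Köppe and Weismantel [HKW03, Theorem 3.3] proved that there is a finite generating system for which $2m-2-n$ distinct summands always suffice. This is an integral version of a theorem of McMullen [McM73] and Meyer [Mey74]. It was later used to rewrite integer Minkowski programs as integer linear programs [EKL06]. The theorem does not estimate the cardinality of $H$. Our aim is to find out how small and how explicit $H$ can be made.

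**Definition 1.1.** A *splitting* of $z$ is a representation $z=z'+z''$ by admissible vectors with $P_z=P_{z'}+P_{z''}$. It is *trivial* if $z'$ or $z''$ lies in the lattice $L=W\mathbb R^n\cap\mathbb Z^m$. An admissible $z\notin L$ is *irreducible* if all its splittings are trivial. The number of irreducible vectors modulo $L$ is denoted by $\iota(W)$.

The smallest generating system has exactly $\iota(W)+n+1$ elements (Proposition 2.1). Let $\Delta(W)$ be the largest absolute value of an $n\times n$ minor of $W$. Let $\iota(k,n,\Delta)$ be the maximum of $\iota(W)$ over all $W$ as above with $\Delta(W)\le\Delta$. The following example will be extremal in two respects.

**Example 1.1.** Let $W_n$ be the totally unimodular matrix with rows $\pm e_1,\dots,\pm e_n$ and $\pm(1,\dots,1)$, so that $k=n+2$. After adding the coordinate $y_{n+1}=t-y_1-\dots-y_n$, its polytopes are, up to translation, the *box sections*
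$$\{y\in\mathbb R^{n+1}: 0\le y\le u,\ y_1+\dots+y_{n+1}=t\}.\tag{1.1}$$

**Question 1** asks how the number of generators grows with the dimension.

**Theorem 1.1.**

(a) *Fix $c\ge3$. As $k\to\infty$, uniformly for all integers $\Delta\ge1$ and $3k\le n\le ck$,*
$$\iota(k,n,\Delta)=(\Delta^2k)^{(1/4+o(1))k^2}.$$

(b) *If $\Delta(W)=1$, then $\iota(W)\le 2^{O(k^2)}k^{k^2/4}$, independently of $n$. For $W=W_{k-2}$ we have $\iota(W)=k^{(1/4+o(1))k^2}$.*

Over the reals, $2^{O(k^2)}$ generators besides the translations suffice when $\Delta(W)=1$. Indeed, each is determined by $k-1$ out of at most $3^k$ hyperplanes (see Section 3). So integrality has a cost even when all the polytopes involved are integral.

**Question 2** asks for the exact exponent of $\Delta$ when the size of the matrix is fixed.

**Theorem 1.2.** *For fixed $k\ge2$ and $n\ge3k-4$,*
$$\iota(k,n,\Delta)=\Theta\Big(\Delta^{1+\binom{k-1}{2}}\Big).$$
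*The upper bound holds for every fixed $n$.*

We do not determine the exponent for $n<3k-4$.

The only earlier upper estimate that we know is the routine one, which bounds the norm of a generator by Cramer's rule and counts all lattice points of that norm. It gives $O(\Delta^{(k-1)^2})$ in Theorem 1.2 and $k^{(1/2+o(1))k^2}$ in Theorem 1.1(b). The true number is thus roughly the square root of this estimate.

The closest lower bounds concern the *size of one* vector rather than the *number* of vectors. Håstad [Hås94] and Alon and Vũ [AV97] constructed threshold gates, ill-conditioned $0/1$ matrices and indecomposable hypergraphs that force entries of order $k^{(1/2+o(1))k}$. Kuhlmann, Oertel and Wengiel [KOW26] obtained long Graver basis elements for matrices with larger entries. We follow these works in using Hadamard matrices to produce fast growth.

**Question 3** asks whether the generators have a good description. In [HKW03, Definition 3.1], $P_z$ is called *integrally decomposable* if $z$ has a splitting in which neither summand is homothetic to $P_z$. Irreducible vectors are integrally indecomposable in this sense. Before their Theorem 3.3, the authors remark that they know no satisfactory description of a family of indecomposable polytopes that generates with a bounded number of summands. Proposition 2.1 shows that the irreducible polytopes, together with translations, form such a family. However, there is a strong obstruction to describing it.

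**Theorem 1.3.** *Given $W$ and an admissible $z$ in binary, it is $\Sigma_2^p$-complete to decide whether $P_z$ is integrally decomposable. The same holds for deciding whether $z$ has a nontrivial splitting. Both problems remain $\Sigma_2^p$-complete for the matrices $W_n$.*

Hence, unless $\mathrm{NP}=\mathrm{coNP}$, neither decomposability nor indecomposability has certificates that can be checked in polynomial time. For comparison, integral decomposability of lattice polygons is NP-complete [GL01]. Membership in the Hilbert basis of an explicitly given system is coNP-complete [DHJ02].

Section 2 collects the basic facts on splittings. Section 3 bounds the cardinality of a Hilbert basis in terms of the faces of its cone. Section 4 introduces the polytopes used for all lower bounds, and Section 5 proves the three theorems.

## 2. Irreducible right hand sides

Choose $A\in\mathbb Z^{k\times m}$ with $\ker A=W\mathbb R^n$ and $A\mathbb Z^m=\mathbb Z^k$, and put
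$$Q_b=\{s\in\mathbb R^m: As=b,\ s\ge0\}.$$
The map $y\mapsto z-Wy$ is an affine bijection from $P_z$ to $Q_{Az}$. It respects splittings and homothety. We therefore apply Definition 1.1 directly to $b=Az$, so a splitting is trivial if one of its parts is $0$.

Since $Q_0=\{0\}$, the columns of $A$ are nonzero and generate a pointed cone. Up to sign, the maximal minors of $A$ are the complementary minors of $W$ divided by their greatest common divisor. Conversely, every integral $A$ with $A\mathbb Z^m=\mathbb Z^k$ and $Q_0=\{0\}$ arises in this way, from a matrix $W$ with the same maximal minors. It suffices to take a lattice basis of $\ker A\cap\mathbb Z^m$ as the columns of $W$.

A column basis $I$ of $A$ is *feasible* for $b$ if $b\in\operatorname{pos}A_I$. For admissible $b$, let $C(b)$ be the intersection of the cones $\operatorname{pos}A_I$ over all bases feasible for $b$. These cones form the well-known chamber complex [McM73, BFS90]. The next two statements are direct consequences of known facts.

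**Lemma 2.1.** *Let $b$ be admissible. A representation $b=b'+b''$ by integral vectors is a splitting if and only if $b',b''\in C(b)$.*

*Proof.* If $s=s'+s''$ with $s'\in Q_{b'}$ and $s''\in Q_{b''}$, then the supports of $s'$ and $s''$ are contained in that of $s$. Applied to the basic solutions, this gives necessity. Conversely, if $b',b''\in C(b)$, then each vertex of $Q_b$ is the sum of the corresponding basic solutions for $b'$ and $b''$. The inclusion $Q_{b'}+Q_{b''}\subseteq Q_b$ always holds. □

**Proposition 2.1.** *Every generating system contains a representative of each irreducible class, and its minimum cardinality is $\iota(W)+n+1$. There is a system of this cardinality that consists of integrally indecomposable polytopes and needs at most $2m-2-n$ distinct summands for each $z$.*

*Proof.* Suppose that a representation of an irreducible $z$ has two summands outside $L$, counted with multiplicity. Separating one of them from the rest gives a nontrivial splitting, since $\operatorname{pos}A$ is pointed. This proves the first assertion. Pointedness also shows that elements of $L$ can only be generated by elements of $L$. At least $n+1$ of these are needed.

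If $h\in C(b)$, then $C(h)\subseteq C(b)$. By Lemma 2.1, the Hilbert basis of $C(b)$ therefore consists of irreducible vectors. Sebő [Seb90] proved that every integral vector of a pointed rational cone in $\mathbb R^k$, $k\ge2$, is a nonnegative integral combination of at most $2k-2$ Hilbert basis elements. The argument of Lemma 2.1 turns such a representation of $b$ into one of $Q_b$.

As in [HKW03], we add a basis of $L$ and the negative of its sum. Every element of $L$ is a nonnegative integral combination of $n$ of these vectors, and $2k-2+n=2m-2-n$. □

**Remark 2.1.** Repeating a column of $A$ changes neither the cones $C(b)$ nor the largest minor. Hence $\iota(k,n,\Delta)$ is nondecreasing in $n$.

## 3. The cardinality of a Hilbert basis

The routine estimate allows each coordinate of a Hilbert basis element to be as large as an extreme ray. We show that the coordinates can be revealed in such an order that the $l$-th one is governed by the faces of dimension $l$.

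**Lemma 3.1.** *Let $\Lambda\supseteq\mathbb Z^k$ be a lattice, and let $C\subset\mathbb R^k$ be a pointed rational cone of dimension $k$ with at most $N$ facets. Let $\rho_1,\dots,\rho_k\ge1$. Suppose that the linear hull of every $l$-dimensional face of $C$ is spanned by vectors of $\Lambda$ of maximum norm at most $\rho_l$. Then the Hilbert basis of $C$ with respect to $\Lambda$ has at most*
$$[\Lambda:\mathbb Z^k]\,(3k^3N^2)^k\,2^{k(k+1)/2}\,\rho_1\cdots\rho_k$$
*elements.*

*Proof.* Let $h$ be a Hilbert basis element, and put $R_l=2^{k-l+1}k^2\rho_l$. For $l=k,k-1,\dots,0$ we construct an $l$-dimensional face $G_l$, an $l$-element set $J_l\subseteq\{1,\dots,k\}$ and a point $x^l\in G_l$ such that:

1. the projection $\pi_l$ onto the coordinates in $J_l$ is injective on $\operatorname{lin}G_l$;
2. $\pi_lx^l=\pi_lh$;
3. $h-2^{l-k}x^l\in C$.

We start with $G_k=C$ and $x^k=h$. Suppose that level $l\ge1$ has been constructed. For $j\in J_l$ let $d^j\in\operatorname{lin}G_l$ be the vector with $\pi_ld^j=e_j$.

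We claim that one of the points $x^l\pm R_ld^j$ lies outside $G_l$. Otherwise, by convexity, $x^l+w$ is in the relative interior of $G_l$ whenever $w\in\operatorname{lin}G_l$ and $\|\pi_lw\|_1<R_l$. Put $\theta=2^{l-k}$. Rounding the coefficients of $\theta x^l/2$ in a basis of short lattice vectors gives
$$v=\tfrac\theta2x^l+w\in\Lambda\cap\operatorname{lin}G_l,\qquad\|w\|_\infty\le l\rho_l/2 .$$
Then $\|\pi_l(2w/\theta)\|_1\le l^2\rho_l/\theta<R_l$. Hence both
$$v=\tfrac\theta2\big(x^l+2w/\theta\big)\qquad\text{and}\qquad\theta x^l-v=\tfrac\theta2\big(x^l-2w/\theta\big)$$
are nonzero elements of $G_l$. By property 3 and pointedness, $h-v$ is a nonzero element of $C$. This contradicts the choice of $h$ and proves the claim.

Choose $j=j_l$ as in the claim, and put $J_{l-1}=J_l\setminus\{j\}$. The line $x^l+\mathbb Rd^j$ meets $G_l$ in a segment, possibly a point, or in a half-line. Each endpoint lies on a facet of $G_l$ whose linear hull does not contain $d^j$. The projection $\pi_{l-1}$ is injective on the linear hull of such a facet.

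By the claim, some endpoint $y^l$ satisfies
$$|h_j-y^l_j|\le R_l .\tag{3.1}$$
Let $F_l$ be a facet as above through $y^l$.

There is also an endpoint $x^{l-1}$ with $x^l-\frac12x^{l-1}\in G_l$. For a half-line, take its only endpoint. For a segment, write $x^l$ as a convex combination of the endpoints and take one of weight at least $1/2$. Let $G_{l-1}$ be a facet as above through $x^{l-1}$. Then properties 1–3 hold at level $l-1$.

It remains to count. Every face has at most $N$ facets, so there are at most $(kN^2)^k$ sequences $(j_l,F_l,G_{l-1})_{l=1}^k$. Fix such a sequence and the class of $h$ modulo $\mathbb Z^k$. Reveal the coordinates of $h$ in the order $j_1,j_2,\dots,j_k$.

Once $\pi_{l-1}h$ is known, $y^l$ is determined, because it is the unique point of $\operatorname{lin}F_l$ with this projection. By (3.1), at most $2R_l+1\le3R_l$ values remain for $h_{j_l}$. Multiplying these numbers gives the bound. □

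**Proposition 3.1.** *Let $\Delta(W)\le\Delta$, and let $N$ be the number of linear hyperplanes spanned by columns of $A$. Then $N\le\min\{2^m,(2\Delta+1)^k\}$ and*
$$\iota(W)\le(6k^4N^3)^k\,2^{k(k+1)/2}\,\Delta\,\big(\Delta\sqrt k\big)^{\binom{k-1}{2}}.\tag{3.2}$$

*Proof.* Each of the hyperplanes is the kernel of a form $\det(a^1,\dots,a^{k-1},\cdot)$, where the $a^i$ are columns of $A$. On the columns of $A$ this form takes integral values in $[-\Delta,\Delta]$. It is determined by its values on one basis, which gives the bounds on $N$.

The hyperplanes cut $\mathbb R^k$ into at most $(2N)^k$ closed pointed cones of dimension $k$. Let $C$ be one that contains the irreducible vector $b$, and let $b=b'+b''$ with $b',b''\in C\cap\mathbb Z^k$. For each basis $I$, corresponding entries of $A_I^{-1}b'$ and $A_I^{-1}b''$ have nonnegative product. So every basis feasible for $b$ is feasible for $b'$ and $b''$. By Lemma 2.1, one of the two parts is zero. Thus $b$ belongs to the Hilbert basis of $C$.

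Choose a basis $B$ of $A$ with largest $|\det B|$, and apply $B^{-1}$ to $\mathbb R^k$. The lattice becomes $\Lambda=B^{-1}\mathbb Z^k\supseteq\mathbb Z^k$, with index at most $\Delta$. By Cramer's rule the columns of $A$ now have maximum norm at most $1$. We may take $\rho_k=1$.

For $l<k$ put $r=k-1-l$. The linear hull $V$ of an $l$-dimensional face of $C$ is the intersection of $r+1$ of the hyperplanes. Let the first of them be spanned by the columns $a^1,\dots,a^{k-1}$. Then
$$V=\Big\{\sum_i\mu_ia^i: M\mu=0\Big\}$$
for an integral $r\times(k-1)$ matrix $M$ of rank $r$ with entries in $[-\Delta,\Delta]$. By Cramer's rule and Hadamard's inequality, $\ker M$ is spanned by integral vectors with entries of absolute value at most $(\Delta\sqrt k)^r$. We may therefore take $\rho_l=k(\Delta\sqrt k)^{k-1-l}$. Now apply Lemma 3.1 to each cone. □

## 4. Sections of products of simplices

Put $q=k-1$ and $D=\{0,1,\Delta-1,\Delta\}$. Let $A_{q,\Delta}$ be the matrix with columns
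$$(e_i,\delta)\in\mathbb Z^q\times\mathbb Z,\qquad 1\le i\le q,\quad\delta\in D .$$
These columns generate $\mathbb Z^k$, and $Q_0=\{0\}$. A column basis uses one index $i$ twice and every other index once. Its determinant is therefore a difference of two elements of $D$. So $A_{q,\Delta}$ corresponds to a matrix $W$ with $\Delta(W)=\Delta$ and $n\le3k-4$.

An integral vector $b=(u,t)$ is admissible if and only if $u\ge0$ and $0\le t\le\Delta\sum_iu_i$. For $\Delta=1$ we have $D=\{0,1\}$, and $Q_b$ is the box section (1.1) with $n=q-1$.

Consider the linear forms
$$u_i\quad(1\le i\le q),\qquad\alpha^\intercal u-t\quad(\alpha\in D^q).\tag{4.1}$$
Call a representation $b=b'+b''$ by integral vectors *conformal* if $f(b')f(b'')\ge0$ for all these forms $f$. In that case $f(b')$ lies between $0$ and $f(b)$. A nonzero $b\in\mathbb Z^k$, admissible or not, is *minimal* if it has no conformal representation with two nonzero parts.

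**Lemma 4.1.** *Every splitting for $A_{q,\Delta}$ is conformal. If $\Delta=1$, every conformal representation of an admissible vector is a splitting.*

*Proof.* Let $(u,t)=(u',t')+(u'',t'')$ be a splitting. Then $u',u''\ge0$. If $t\le\alpha^\intercal u$, some point of $Q_{(u,t)}$ uses only the columns $(e_i,0)$ and $(e_i,\alpha_i)$. So do its two summands, whence $t'\le\alpha^\intercal u'$ and $t''\le\alpha^\intercal u''$. If $t\ge\alpha^\intercal u$, use the columns $(e_i,\alpha_i)$ and $(e_i,\Delta)$ instead.

Now let $\Delta=1$, and write $u(S)=\sum_{i\in S}u_i$. For a vertex $y$ of (1.1) there are a set $S$ and an index $j\notin S$ such that $y_i=u_i$ on $S$, $y_j=t-u(S)$, and all other coordinates vanish. In particular $u(S)\le t\le u(S\cup\{j\})$. Both parts of a conformal representation inherit these inequalities. The same formulas then define points of the two box sections, and their sum is $y$. □

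**Lemma 4.2.** *Let $X$ be a set of minimal vectors, each of which satisfies*
$$\min_{\alpha\in D^q}\alpha^\intercal u\le t\le\max_{\alpha\in D^q}\alpha^\intercal u .$$
*Then $A_{q,\Delta}$ has at least $2^{-q}|X|$ irreducible right hand sides.*

*Proof.* The unimodular substitution $(u_i,t)\mapsto(-u_i,t-\Delta u_i)$ permutes the forms $\alpha^\intercal u-t$, because $\Delta-D=D$. Apply it for every negative coordinate $u_i$ of a vector in $X$. The result is admissible and minimal, hence irreducible by Lemma 4.1. Each result has at most $2^q$ preimages. □

We also need ill-conditioned matrices with entries in $D$. For $\Delta=1$, matrices with inverse entries of the following order were found by Alon and Vũ [AV97]. Our construction is short and covers all $\Delta$.

**Lemma 4.3.** *Let $r=2^s-1$ with $s\ge2$, and put $\lambda=(r+1)/4$. There is a matrix $M\in\{0,1,\Delta\}^{2r\times2r}$ with $\det M=\pm1$ such that $M^{-1}$ has an entry equal to $\chi=(\Delta^2\lambda)^{r-2}$.*

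*Proof.* Let $S$ be the $0/1$ matrix of inner products of the nonzero vectors of $\mathbb F_2^s$. Counting common solutions of one or two linear equations over $\mathbb F_2$ gives $S^2=\lambda(E+J)$. Here $E$ is the identity and $J$ is the all-ones matrix.

Let the rows of $M$ be the following forms in $(v,w)\in\mathbb R^r\times\mathbb R^r$:
$$w_i+\Delta(Sv)_i\ \ (1\le i\le r),\qquad\sum_{i=1}^rv_i,\qquad v_{i+1}+\Delta(Sw)_i\ \ (1\le i\le r-2),\qquad v_1 .$$
Subtract integral combinations of the first $r+1$ forms from the third group. This turns that group into
$$v_{i+1}-\Delta^2\lambda v_i\qquad(1\le i\le r-2).$$
Hence $v_1,\dots,v_{r-1}$, then $v_r$, and finally $w$ are integral combinations of the rows. The coefficient of the last row in $v_{r-1}$ is $\chi$. □

## 5. Proofs of the theorems

*Proof of Theorem 1.1.* The upper bounds follow from (3.2). Indeed, $N=2^{O(k)}$ both when $n\le ck$ and when $\Delta=1$. By Remark 2.1 it remains to prove the lower bound for $A_{q,\Delta}$, which corresponds to $W_{k-2}$ when $\Delta=1$.

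Let $k$ be large. Choose $r=2^s-1$ with $k/\log k\le r+1<2k/\log k$, and put $K=\lfloor(k-2)/(2r)\rfloor$. Take $M$, $\lambda$ and $\chi$ from Lemma 4.3. We consider vectors with $t=0$ and
$$u=(\omega_0,x^1,\dots,x^K,0,\dots,0),\qquad\omega_0=1,\quad x^\ell\in\mathbb Z^{2r}.$$
For $\ell\ge1$ let $\omega_\ell$ be the coordinate of $x^\ell$ that corresponds to the row of $M^{-1}$ containing $\chi$. Let $X$ consist of those vectors for which every entry of $Mx^\ell$ lies between $0$ and $-\omega_{\ell-1}$, that is,
$$(Mx^\ell)_i\,\big((Mx^\ell)_i+\omega_{\ell-1}\big)\le0\qquad\text{for all }i,\ell .\tag{5.1}$$

Every vector in $X$ is minimal. In a conformal representation, one part has $\omega_0=0$. This part also has $t=0$ and vanishes in the trailing coordinates. Since $t=0$, both factors in (5.1) are values of forms in (4.1), so the part inherits (5.1). If its coordinate $\omega_{\ell-1}$ vanishes, then (5.1) gives $Mx^\ell=0$, and so $x^\ell=0$. By induction the part is zero.

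To estimate $|X|$, choose the blocks in order. Suppose that $|\omega_{\ell-1}|=P\ge1$. As $M$ is unimodular, there are exactly $(P+1)^{2r}$ choices for $x^\ell$.

Fix all entries of $Mx^\ell$ except the one multiplied by $\chi$ in $\omega_\ell$. Then $\omega_\ell$ runs through an arithmetic progression with $P+1$ terms and difference $\chi$. At most $\lceil P/2\rceil$ of these terms have absolute value less than $\chi P/4$. Hence at least half of the choices satisfy $|\omega_\ell|\ge\chi P/4$.

Keeping only these choices, we have $|\omega_\ell|\ge(\chi/4)^\ell$ for all $\ell$, and
$$|X|\ge\prod_{\ell=1}^K\tfrac12(\chi/4)^{2r(\ell-1)}\ge2^{-K}(\Delta^2\lambda)^{(r-3)rK(K-1)} .$$
Here $r,K\to\infty$, $rK=(\frac12-o(1))k$ and $\lambda=k^{1-o(1)}$. None of these quantities depends on $\Delta$. Lemma 4.2 applies because $t=0$, and it yields $(\Delta^2k)^{(1/4-o(1))k^2}$ irreducible vectors. □

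*Proof of Theorem 1.2.* The upper bound is (3.2) with $N\le2^m$. For the lower bound we modify the familiar chain $x_{i+1}\le\Delta x_i$. Let $\Delta\ge4$, and let $X$ consist of the integral vectors $(u,t)$ with
$$u_1=1,\qquad0\le t\le\Delta/2,\qquad(\Delta/4)^i\le(-1)^iu_{i+1}\le2(\Delta/4)^i\quad(1\le i\le k-2).$$
Then $|X|=\Omega\big(\Delta^{1+\binom{k-1}2}\big)$. Every vector in $X$ satisfies
$$0\le t\le\Delta u_1,\qquad(-1)^iu_{i+1}\ge0,\qquad(-1)^{i-1}(\Delta u_i+u_{i+1}-t)\ge0 .\tag{5.2}$$
The last expression is nonnegative because it is at least $2(\Delta/4)^i-\Delta/2$.

The inequalities (5.2) are sign conditions on forms in (4.1), so both parts of a conformal representation satisfy them. One part has $u_1=0$. For this part, (5.2) gives $t=0$, and then successively $u_2=\dots=u_q=0$. Thus $X$ consists of minimal vectors. Lemma 4.2 and Remark 2.1 complete the proof. □

*Proof of Theorem 1.3.* We first show membership in $\Sigma_2^p$. Suppose that $z=z'+z''$ is a splitting. Write a vertex of $P_z$ as $y=y'+y''$ with $y'\in P_{z'}$ and $y''\in P_{z''}$. After opposite integral translations of the summands, we may assume that $y'\in[0,1)^n$. Since $0\le z'-Wy'\le z-Wy$, the vector $z'$ has polynomial size and can be guessed.

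By Lemma 2.1, being a splitting is a condition on all bases, so it lies in coNP. Nontriviality is checked by linear algebra. For homothety, compute the support vectors $\eta(z)_i=\max\{(Wy)_i:y\in P_z\}$ by linear programming. Then test whether $\eta(z')\in\rho\,\eta(z)+W\mathbb R^n$ for some $\rho>0$, and likewise for $z''$.

The hardness proof has four steps.

*Step 1: a colouring problem.* Deciding $\exists X\,\forall Y\,\neg\psi(X,Y)$ for a Boolean formula $\psi$ is $\Sigma_2^p$-complete [Sto76, Wra76]. Let $X\in\{0,1\}^h$ with $h\ge1$. Define a hypergraph on the $p=2h+2$ vertices $(i,0),(i,1)$, $0\le i\le h$. Its edges are

- the *pairs* $\{(i,0),(i,1)\}$;
- the sets $\{(0,1),(1,X_1),\dots,(h,X_h)\}$ for which $\psi(X,Y)$ holds for some $Y$.

A colouring with two colours that separates all pairs determines a vector $X$ through the colour class of $(0,1)$. It has no monochromatic edge exactly when $\forall Y\,\neg\psi(X,Y)$. So it is $\Sigma_2^p$-hard to decide whether the hypergraph is 2-colourable. All edges have at least two vertices, and the pairs cover all vertices.

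Identify the vertices with $[p]=\{1,\dots,p\}$. The standard reduction to subset sum gives, in polynomial time, integers $c_1,\dots,c_\nu,\tau\ge0$ with $\nu\ge p$ such that
$$\text{the edges are exactly the sets }S\cap[p]\text{ with }S\subseteq[\nu],\ c(S)=\tau.\tag{5.3}$$
To see this, take a NAND circuit that recognizes an edge with the help of $Y$. Describe a gate with inputs $\xi_1,\xi_2$ and output $\xi_3$ by the equation $\xi_1+\xi_2+2\xi_3+\xi_4=3$, where $\xi_4$ is a new $0/1$ variable. Require the final output to be $1$, and combine all equations as digits in base $6$.

*Step 2: the box section.* Let $Z=2^s$ be the least power of two that exceeds both $\tau$ and $c([\nu])+1$. Put $T=4Z^2$ and $d_0=c([p])+1$. The *base weights* are
$$2^jZ\quad(0\le j\le s+1),\qquad2^j(Z+1)\quad(0\le j\le s).$$
Let $\Omega$ consist of the base weights and the numbers $(Z+1)d$ with $d\in\{d_0,c_1,\dots,c_\nu\}$. All elements of $\Omega$ are at most $2Z^2$.

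We call the coordinates of $u$ *items*. The *pure items* are

- two base items of each base weight;
- one item $\bar w$ of weight $T-w$ for each $w\in\Omega$;
- two items of weight $T$.

All their weights lie in $(\tau,T]$. There are further items $a_1,\dots,a_\nu$ and $\sigma$.

For $(x,f)\in\mathbb Z^p\times\mathbb Z$ put $e=x([p])$, and set $x_i=0$ for $i>p$. Define $\Phi(x,f)=(u,t)$ by
$$t=Te,\qquad u_{a_i}=c_ie+x_i,\qquad u_\sigma=(T-\tau)e-f,$$
and by giving the value $ge$ to each pure item of weight $g$. The map $\Phi$ is linear and injective. Our instance is $b=\Phi(\mathbf 1,2)$. It is admissible and can be computed in polynomial time.

*Step 3: a colouring gives a decomposition.* Let $x'$ and $x''$ be the indicator vectors of the classes of a proper colouring. We claim that
$$b=\Phi(x',1)+\Phi(x'',1)$$
is conformal. Both parts have $x\ge0$ and $0\le f\le e$, so all items are nonnegative.

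Let $R$ be a set of items, and let $S=\{i:a_i\in R\}$. Put $\epsilon=1$ if $\sigma\in R$ and $\epsilon=0$ otherwise. Then
$$u(R)-t=\kappa e+x(S)-\epsilon f,$$
where the integer $\kappa$ depends only on $R$. There are four cases.

- If $\kappa\ge1$, this form is nonnegative on both parts.
- If $\kappa\le-1$, it is nonpositive on both parts.
- If $\kappa=0$ and $\epsilon=0$, it is nonnegative on both parts.
- If $\kappa=0$ and $\epsilon=1$, then $c(S)$ and the pure weights in $R$ add up to $\tau$. Every pure weight exceeds $\tau$, so $c(S)=\tau$. By (5.3), $S\cap[p]$ is an edge. It meets both colour classes, so the form is nonnegative on both parts.

By Lemma 4.1 we have a nontrivial splitting.

The vector $b$ and both parts satisfy
$$u_i\le t\le\sum_{j\ne i}u_j\qquad\text{for every item }i,\tag{5.4}$$
because no item exceeds $t$ and two items equal $t$. Under (5.4), the coordinate $y_i$ takes all values in $[0,u_i]$ on (1.1). A summand homothetic to $Q_b$ would thus have its vector $u$ proportional to that of $b$. Its vector $x$ would then be constant, which is false. Hence $Q_b$ is integrally decomposable.

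*Step 4: a nontrivial splitting gives a colouring.* Let $b'=(u',t')$ be either part of a splitting of $b=(u,t)$. By Lemma 4.1, for every set $R$ of items,
$$u(R)=t\ \Rightarrow\ u'(R)=t',\qquad u(R)\ge t\ \Rightarrow\ u'(R)\ge t'.\tag{5.5}$$
For $w\in\Omega$ put $\varphi(w)=t'-u'_{\bar w}$. By (5.5), every set of base items of total weight $w$ has $u'$-value $\varphi(w)$.

Put $\gamma=\varphi(Z)$ and $e'=\varphi(Z+1)-\gamma$. Each base weight occurs twice, so by induction
$$\varphi(2^jZ)=2^j\gamma,\qquad\varphi\big(2^j(Z+1)\big)=2^j(\gamma+e')$$
for all base weights. The identity $2^s(Z+1)=2^sZ+Z$ now gives $\gamma=Ze'$. The two base items of weight $T/2$ give $t'=Te'$.

For $0\le d<Z$, both $Zd$ and $(Z+1)d$ are sums of distinct base weights. It follows from (5.5) that every pure item of weight $g$ has $u'$-value $ge'$.

Define the integers
$$x'_i=u'_{a_i}-c_ie',\qquad f'=(T-\tau)e'-u'_\sigma .$$
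Apply (5.5) to the set consisting of $a_i$, base items of total weight $Zc_i$, and the item $\bar w$ with $w=(Z+1)c_i$. For this set, $u(R)-t$ equals $1$ if $i\le p$ and $0$ otherwise. Hence $x'_i\ge0$ for $i\le p$, and $x'_i=0$ for $i>p$.

Next use $a_1,\dots,a_p$, base items of total weight $Zd_0$, and the item $\bar w$ with $w=(Z+1)d_0$. Here $u(R)=t$, and we obtain $x'([p])=e'$. Therefore $b'=\Phi(x',f')$.

Finally, let $c(S)=\tau$ and $R=\{\sigma\}\cup\{a_i:i\in S\}$. Then $u(R)-t=|S\cap[p]|-2\ge0$. By (5.3) and (5.5), the sum of $x'$ over any edge is at least $f'$, with equality for the pairs. In particular $f'\ge0$. If $f'=0$, then $x'=0$ and $b'=0$.

The same holds for the other part $\Phi(x'',f'')$, and we have $x'+x''=\mathbf 1$ and $f'+f''=2$. In a nontrivial splitting, therefore, $f'=f''=1$. So $x'$ and $x''$ are the indicator vectors of complementary sets, both of which meet every edge.

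We have shown that $Q_b$ is integrally decomposable if the hypergraph is 2-colourable, and that $b$ is irreducible otherwise. This proves the hardness of both problems. □

**Remark 5.1.** The last proof applies to every choice of generators. Up to translation, a generating system of integrally indecomposable polytopes for $W_n$ contains the instance $b$ exactly when the hypergraph is not 2-colourable. So membership up to translation is $\Pi_2^p$-hard for every family of such systems, one for each $n$.

**Remark 5.2.** The lower bounds for $W_n$ do not come from redundant inequalities. If $u_i>t$, then $(e_i,0)$ can be split off conformally. If $t>\sum_{j\ne i}u_j$, the same is true of $(e_i,1)$. Thus all but at most $2(n+1)$ irreducible classes satisfy (5.4), and so do the instances in Theorem 1.3. For these vectors every inequality supports the polytope, that is, $\eta(z)=z$.

Consequently, the lower bound in Theorem 1.1(b) and the hardness in Theorem 1.3 also hold for the smaller family with $\eta(z)=z$ treated in [HKW03, Theorem 3.2].
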